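# The Limits of Algorithmic Luckiness for the Maximum Margin Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithmic luckiness framework of Herbrich and Williamson (2002) bounds the error of a learning algorithm by covering the hypotheses it produces from the lucky halves of a double sample. We study the best worst-case bound that a single luckiness function can give in the framework's principal application, the hard maximum margin algorithm without offset. For the zero-one loss, $m$ examples and any dimension between a constant multiple of $\log m$ and $m$, no luckiness function improves on the VC bound by more than a constant factor. For data in $i$ tight clusters, the complexity term grows exponentially in $i$ until it is of order $m$, and the optimal base of the exponential is 2. With the best bounded surrogate loss, the optimal dimension-free rate is $(\log m)^{1/6}m^{-1/3}$. The lower bounds hold with high probability, for large $m$ and all sufficiently small confidence parameters. They use distributions of constant margin on which the learned classifier makes no prediction errors.

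## 1. Introduction

Algorithm-dependent generalisation error bounds aim to charge a learning algorithm only for hypotheses that it might actually return. Herbrich and Williamson (2002) made this precise, building on Shawe-Taylor et al. (1998). A *luckiness function* ranks training samples, and one covers the hypotheses learned from those halves of a double sample that rank at least as highly as the observed half. Related random hypothesis sets were later studied by Mendelson and Philips (2004), Foster et al. (2019) and Sachs et al. (2023).

The principal application, Theorem 17 of Herbrich and Williamson, concerns the maximum margin algorithm. It asserts a complexity of $O(\log m)$ at constant margin, and of $O(i\log m)$ for data in $i$ sufficiently tight clusters. Its proof counts the dichotomies of sparse approximations to the learned classifier, which need not agree with that classifier on the ghost sample. (We recall that the authors issued an erratum on this application. We have not been able to consult it, and claim no priority for noticing a gap.) Since any real function of the sample may serve as a luckiness function, one might expect another choice to repair the result.

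We show that no choice does. At constant margin, every luckiness function incurs the VC complexity on some distribution, in all dimensions from order $\log m$ up to $m$. Clustering can be exploited, but at a cost exponential in the number of clusters, so that the benefit ends at about $\log_2 m$ clusters. Surrogate losses restore a dimension-free bound, and we find its exact order in $m$. For comparison, the true error at constant margin is of order at most $1/m$ up to logarithms (Shawe-Taylor et al., 1998; see Hanneke and Kontorovich, 2021, 2026, for sharp forms).

The closest negative results are those of Nagarajan and Kolter (2019) and Glasgow et al. (2023), who exhibit problems on which uniform convergence cannot account for the success of an algorithm. Livni and Moran (2020) and Haghifam et al. (2021) prove limitations of PAC-Bayesian and information-theoretic bounds. On our examples classical margin bounds work well, and each distribution taken alone has an excellent luckiness function. The obstruction is that no one ranking of samples serves all of them.

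Section 3 states the results. Section 4 gives a lower bound technique that applies to any algorithm, and Section 5 applies it to linear classifiers. The longer proofs are in the appendix.

### 1.1 Notation and Background

The input space $\mathcal X$ is the closed unit ball of $\ell_2^N$, with $N=\infty$ unless stated otherwise, and $\mathcal Z=\mathcal X\times\{-1,+1\}$. The margin of a sample $\boldsymbol z\in\mathcal Z^m$ is
$$\gamma(\boldsymbol z):=\max_{\|w\|\le1}\ \min_{(x,y)\in\boldsymbol z}\ y\langle w,x\rangle .$$
If it is positive, the *maximum margin algorithm* $\mathcal A_{\rm MM}$ returns $x\mapsto\langle w,x\rangle$ for the maximising unit vector $w$. Its output on other samples is irrelevant. A distribution *has margin $\gamma$* if some unit vector $w$ satisfies $y\langle w,x\rangle\ge\gamma$ on its support.

The zero-one loss of a prediction $a$ is $\mathbb I_{ya\le0}$. For a loss $l$, the prediction and training errors are $R_l$ and $\widehat R_l$. The distance between two hypotheses on a double sample $\boldsymbol z\in\mathcal Z^{2m}$ is
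$$\frac1{2m}\sum_{(x,y)\in\boldsymbol z}\big|l(h(x),y)-l(h'(x),y)\big| ,$$
where examples are counted with multiplicity. A cover at scale $\tau$ has a centre at distance less than $\tau$ from each loss vector to be covered. Hypotheses at distance at least $2\tau$ therefore cannot share a centre.

## 2. The Algorithmic Luckiness Framework

Fix an algorithm $\mathcal A$, a loss $l$ with values in $[0,1]$ and a sample size $m$. A *half* of $\boldsymbol z\in\mathcal Z^{2m}$ is a sequence of $m$ of its entries, taken from distinct positions in any order. The first half is $\boldsymbol z_{[1:m]}$.

**Definition 1 (Luckiness and $\omega$-smallness; Herbrich and Williamson, 2002)** *A luckiness function is a map $L:\mathcal Z^m\to\mathbb R$. A half $\boldsymbol z'$ of $\boldsymbol z$ is lucky if $L(\boldsymbol z')\ge L(\boldsymbol z_{[1:m]})$. Let $\mathcal N_L(\tau,\boldsymbol z)$ be the covering number at scale $\tau$ of the hypotheses learned from lucky halves. Then $L$ is $\omega$-small at scale $\tau$ if, for every distribution $P$ and every $\delta\in(0,1]$,*
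$$P^{2m}\Big(\mathcal N_L(\tau,\mathbf Z)>\omega\big(L(\mathbf Z_{[1:m]}),l,m,\delta,\tau\big)\Big)<\delta .$$

We take $\omega\ge1$ and call
$$d(\boldsymbol z):=\log_2\omega(L(\boldsymbol z),l,m,\delta,\tau)$$
the *complexity* of the training sample $\boldsymbol z$.

Theorems 8 and 9 of Herbrich and Williamson give two bounds. For an integer $d$ chosen in advance, each states that with probability at least $1-4\delta$, the condition $d(\boldsymbol z)\le d$ implies
$$R_l[\mathcal A(\boldsymbol z)]\le\frac2m\Big(d+\log_2\frac1\delta\Big),\tag{1}$$
$$R_l[\mathcal A(\boldsymbol z)]\le\widehat R_l[\mathcal A(\boldsymbol z),\boldsymbol z]+\sqrt{\frac8m\Big(d+\log_2\frac1\delta\Big)}+4\tau.\tag{2}$$
Bound (1) requires a binary loss, zero training error and $\tau=1/(2m)$. The versions in which $d$ depends on the data evaluate $\omega$ at a confidence parameter of at most $1/(2m)$. For large $m$ they therefore satisfy the restriction on $\delta$ made below.

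## 3. The Best Possible Luckiness Bounds

In this section $\mathcal A=\mathcal A_{\rm MM}$. Fix $\varepsilon\in(0,\frac12]$. The lower bounds involve positive constants $\gamma_0,\delta_0,c,C$ that depend only on $\varepsilon$, and $\gamma_0$ is of order $1/\log(1/\varepsilon)$. The hard distribution may depend on $m$, $L$, $\omega$ and the other parameters. We assume nothing about $L$ beyond $\omega$-smallness, not even invariance under permutations.

**Theorem 2 (The VC bound cannot be improved)** *Let $m\ge C$, $\delta\le\delta_0$ and $C\log_2m\le N\le m$. Let $L$ be $\omega$-small at scale $1/(2m)$ for the zero-one loss in dimension $N$. There is a distribution with margin $\gamma_0$ under which, with probability at least $1-\varepsilon$, the prediction error of $\mathcal A_{\rm MM}(\boldsymbol z)$ is zero and*
$$d(\boldsymbol z)\ge cN\log_2\frac{2m}N .$$

A constant luckiness function achieves $N\log_2(2em/N)$ by Sauer's lemma, so this is tight up to the constant. The behaviour is specific to the algorithm. The perceptron makes at most $\gamma^{-2}$ updates on a sample of margin $\gamma$, which gives complexity $O(\gamma^{-2}\log m)$ (Graepel et al., 2001).

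**Theorem 3 (Lower bound for clustered data)** *Let $m,i\ge C$, $\delta\le\delta_0$ and $\sigma\in(0,1]$, and put $m_*=\min\{(2-\varepsilon)^i,m\}$. Let $L$ be $\omega$-small for the zero-one loss at scale $1/(2m)$, or at any scale $\tau\le cm_*/m$. There is a distribution with margin $\gamma_0$, supported in $i$ balls of radius $\sigma$, under which, with probability at least $1-\varepsilon$, the prediction error of $\mathcal A_{\rm MM}(\boldsymbol z)$ is zero and*
$$d(\boldsymbol z)\ge c\,m_* .$$

On every sample of margin $\gamma_0$, the luckiness function in Theorem 17 of Herbrich and Williamson is at least $-4\lceil\gamma_0^{-4}\rceil$. That theorem would thus give $d(\boldsymbol z)=O(\log m)$. Theorem 3 disproves it, and shows that no other luckiness function guarantees even $d(\boldsymbol z)=o(m)$ from the margin alone.

The next result gives a valid way to exploit clustering.

**Theorem 4 (Upper bound for clustered data)** *Fix $\gamma\in(0,1]$ and an integer $i\ge1$. For the zero-one loss there is a luckiness function, $\omega$-small at scale $1/(2m)$, such that for all $\delta\in(0,1]$,*
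$$d(\boldsymbol z)\le\frac{20\,i\,2^i}{\delta^2}$$
*whenever $\gamma(\boldsymbol z)\ge\gamma$ and the training inputs can be covered by $i$ balls of radius $\gamma/10$.*

Since $\varepsilon$ is arbitrary, the base 2 is optimal. At a fixed small $\delta$, bound (1) can be made to tend to zero for $i\le(1-\varepsilon)\log_2m$ tight clusters. In the worst case it stays above a positive constant once $i\ge\log_{2-\varepsilon}m$, however tight the clusters are.

One may also try changing the loss. Call $l$ a *surrogate* if it takes values in $[0,1]$ and $l(a,y)=1$ whenever $ya\le0$. Apart from constants and the confidence term, the right side of (2) is
$$B(\boldsymbol z):=\widehat R_l[\mathcal A_{\rm MM}(\boldsymbol z),\boldsymbol z]+\sqrt{d(\boldsymbol z)/m}+\tau .$$

**Theorem 5 (The optimal rate for surrogate losses)** *Let $\psi_m=(\log_2m)^{1/6}m^{-1/3}$.*

1. *Let $m\ge C$ and $\delta\le\delta_0$. For every surrogate $l$, every $\tau>0$ and every $L$ that is $\omega$-small at scale $\tau$, there is a distribution with margin $\gamma_0$ under which, with probability at least $1-\varepsilon$, the zero-one prediction error is zero and $B(\boldsymbol z)\ge c\psi_m$.*
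2. *For $m\ge2$ and $\gamma\in(0,1]$, there are a surrogate, a scale and an $\omega$-small luckiness function with $B(\boldsymbol z)=O(\gamma^{-2/3}\psi_m)$ whenever $\gamma(\boldsymbol z)\ge\gamma$. The implied constant is absolute.*

The surrogate in part 1 may depend on $m$ and need not be continuous or monotone.

Theorems 2 and 3 are proved in Section 5. Theorems 4 and 5 are proved in Appendices A.3 to A.5.

## 4. A General Recipe for Lower Bounds

The argument has three steps.

1. If $P'\le\kappa P$ with $\kappa<2$, a double sample from $P$ has halves that look like samples from $P'$.
2. In a finite family of distributions, one member has the lowest median luckiness. Its double samples have *lucky* halves that imitate the members it dominates in this sense.
3. If every member dominates many others, on which the algorithm behaves differently, the cover must be large.

The first step rests on reverse hypercontractivity (Mossel et al., 2013) and is proved in Appendix A.1.

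**Lemma 6 (Transfer)** *Let $\kappa\in(1,2)$ and $\beta>0$, and let $m$ be sufficiently large in terms of $\kappa$ and $\beta$. Let $P,P'$ be finitely supported, and let $E,E'\subseteq\mathcal Z^m$ satisfy $P^m(E)\ge\beta$ and $P'^m(E')\ge\beta$. Suppose $P'(z)\le\kappa P(z)$ for every example $z$ that occurs in a member of $E'$. Then*
$$P^{2m}\big(\mathbf Z_{[1:m]}\in E\text{ and some half of }\mathbf Z\text{ lies in }E'\big)\ge\tfrac12\,\beta^{2/(1-\sqrt{\kappa/2})}.$$

From now on
$$\kappa:=2-\varepsilon,\qquad\delta_0:=\tfrac14(\varepsilon/4)^{2/(1-\sqrt{\kappa/2})}.$$

**Definition 7 (Closed family)** *A closed family is a non-empty finite set of states. Each state $\nu$ has a finitely supported distribution $P_\nu$, a set $S_\nu\subseteq\mathcal Z^m$ of regular samples with $P_\nu^m(S_\nu)\ge1-\varepsilon/2$, and a non-empty set of successor states. For each successor $\nu'$ of $\nu$, we require $P_{\nu'}(z)\le\kappa P_\nu(z)$ for every example $z$ that occurs in a member of $S_{\nu'}$.*

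In applications of the next theorem, $G$ is the set of samples that receive a good bound.

**Theorem 8 (Dichotomy for closed families)** *Let $m$ be sufficiently large in terms of $\varepsilon$, let $\delta\le\delta_0$, and let $L$ be $\omega$-small at scale $\tau$. For every closed family and every $G\subseteq\mathcal Z^m$, one of the following holds.*

*(a) Some state $\nu$ has $P_\nu^m(S_\nu\setminus G)\ge1-\varepsilon$.*

*(b) There are a state $\nu$ and a double sample $\boldsymbol z$ such that $\boldsymbol z_{[1:m]}\in S_\nu\cap G$,*
$$\log_2\mathcal N_L(\tau,\boldsymbol z)\le d(\boldsymbol z_{[1:m]}),$$
*and $\boldsymbol z$ has a lucky half in $S_{\nu'}\cap G$ for at least a fraction $\delta_0$ of the successors $\nu'$ of $\nu$.*

**Proof** Suppose (a) fails. Then $P_\nu^m(S_\nu\cap G)\ge\varepsilon/2$ for every state. Let $\mu_\nu$ be a median of $L$ under $P_\nu^m$ conditioned on $S_\nu\cap G$, and choose $\nu$ to minimise $\mu_\nu$. For each successor $\nu'$, put
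$$E=\{\boldsymbol z\in S_\nu\cap G:L(\boldsymbol z)\le\mu_\nu\},\qquad E_{\nu'}=\{\boldsymbol z\in S_{\nu'}\cap G:L(\boldsymbol z)\ge\mu_{\nu'}\}.$$
These sets have probability at least $\varepsilon/4$ under $P_\nu^m$ and $P_{\nu'}^m$ respectively. If the first half of a double sample lies in $E$, then any half in $E_{\nu'}$ is lucky.

Define a function $F$ of the double sample as follows. If the first half is outside $E$, then $F=0$. Otherwise $F$ is the fraction of successors $\nu'$ for which some half lies in $E_{\nu'}$. By Lemma 6, the mean of $F$ under $P_\nu^{2m}$ is at least $2\delta_0$. Since $F\le1$, we have $F\ge\delta_0$ with probability at least $\delta_0$.

The exceptional event in Definition 1 has probability strictly less than $\delta_0$. Some double sample therefore avoids it and has $F\ge\delta_0$, which gives (b). ∎

## 5. A Closed Family for Linear Classifiers

Our distributions consist of clusters whose masses decrease geometrically around a cycle. A half of a double sample can omit the heaviest of these clusters and take almost twice its share of the others. It then resembles a sample from the next distribution on the cycle. We arrange that the classifier learned from such a half can label the omitted cluster in many ways.

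### 5.1 The Points

Put $\eta=\varepsilon/20$, and let $H$ be the least integer with $\kappa^H\ge\eta^{-2}$. The construction has the following parameters:

- a number $K$ of *stages*, which is a multiple of $H$ with $K\ge2H$ and $\kappa^K\le m$;
- a number $k\ge1$ of *blocks*, a block dimension $p$, and a radius $\sigma\in(0,1]$;
- a non-empty finite set $V$ of unit vectors in $\mathbb R^p$, such that some $g$ with $\|g\|\le2$ has $\langle g,v\rangle\ge1$ for all $v\in V$;
- a non-empty finite set $U$ of pairs $(s,u)\in[0,1]\times\mathbb R^p$ with $0<\|u\|\le1$;
- a non-empty code $\mathcal C\subseteq V^k$.

Set
$$q=\max\{|V|,|U|\},\qquad\theta=\frac1{16kH},\qquad\xi=\theta\sigma^2,\qquad M=\eta\kappa^{K-2}.$$

Take orthonormal vectors $e$ and $e_t$, $t\in\mathbb Z_K$, and $Hk$ further mutually orthogonal copies of $\mathbb R^p$. The total dimension is $1+K+Hkp$. Let $\iota_{t,j}$ be the isometry from $\mathbb R^p$ onto the copy with index $(t\bmod H,\,j)$. For $t\in\mathbb Z_K$, $1\le j\le k$, $v\in V$ and $(s,u)\in U$, define
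$$\begin{aligned}
\text{the anchor}\quad&a=e,\\
\text{triggers}\quad&r_t=\tfrac12e-\sqrt H\,e_t,\\
\text{selectors}\quad&c_{t,j,v}=(1+2\xi)e+6\xi\sqrt H\,e_t+\sigma\iota_{t,j}v,\\
\text{probes}\quad&b_{t,j,s,u}=2e+(4-2s)\sqrt H\,(e_t-e_{t-1}-\dots-e_{t-H+1})+\sigma\iota_{t,j}u .
\end{aligned}$$
Stage $t$ consists of the selectors and probes with first index $t$.

These points are distinct and have norm at most $5H$. We identify a point $x$ with the example $(x/(5H),+1)$. The unit vector $e$ then gives every example a margin of at least
$$\gamma_0:=\frac1{10H}.$$
If both labels are wanted, the triggers can be negated and labelled $-1$ without affecting the argument.

### 5.2 The Distributions

The states are the pairs $(t,\boldsymbol v)\in\mathbb Z_K\times\mathcal C$. The successors of $(t,\boldsymbol v)$ are all the states $(t+1,\boldsymbol v')$. With $\pi_h=\eta\kappa^h/m$, the distribution $P_{t,\boldsymbol v}$ assigns:

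- mass $\pi_{H-h}$ to $r_{t+h}$, for $0\le h\le H$;
- mass $\pi_{K-1-h}$ to stage $t+h$, for $1\le h\le K-1$, half of it spread uniformly over the selectors and half over the probes;
- mass $\pi_{K-2}/(2k|V|)$ to each of the $k$ selectors $c_{t,j,v_j}$;
- the remaining mass to the anchor.

Since $\kappa\ge3/2$ and $\kappa^K\le m$, the first three items total at most $7\eta$. The anchor therefore has mass at least $3/4$, and its mass is the same in all states. The probes of stage $t$ have mass zero.

Call $r_{t+H}$ and the points of stage $t+K-1$ *seeds*. Call block $j$ *complete* in a sample if each selector and probe of positive mass with block index $j$, in stages $t,\dots,t+H-1$, occurs at least half its expected number of times. Each of these expected numbers is at least $\Lambda$, where
$$\Lambda:=\frac{M\kappa^{-H}}{2kq},\qquad\Delta:=\frac{2Hkq}{\eta}\exp(-\Lambda/8).$$
A sample from the support of $P_{t,\boldsymbol v}$ is *regular* if it contains no seed, contains $r_t$, contains at least $m/2$ copies of the anchor, and has at most $\Delta$ incomplete blocks.

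**Lemma 9 (Closedness)** *For $m$ sufficiently large in terms of $\varepsilon$, this is a closed family.*

**Proof** A seed occurs with probability at most $2\eta$. The trigger $r_t$ is missing with probability at most $\exp(-\eta\kappa^H)\le\eta$. By Hoeffding's inequality, the condition on the anchor fails with probability at most $\exp(-m/8)\le\eta$.

By the Chernoff bound, a given block is incomplete with probability at most $2Hq\exp(-\Lambda/8)$. By Markov's inequality, more than $\Delta$ blocks are incomplete with probability at most $\eta$. The total is at most $5\eta\le\varepsilon/2$.

Now pass from $(t,\boldsymbol v)$ to $(t+1,\boldsymbol v')$. The anchor and the selectors $c_{t+1,j,v'_j}$ keep their masses. Every other point in the new support, apart from the new seeds, has its mass multiplied by exactly $\kappa$. ∎

On a regular sample the maximum margin problem can be solved exactly. Let $T\subseteq\{t,\dots,t+H-1\}$ index the triggers that occur. For $h\in T$, let $g_{h,j}$ be the shortest vector satisfying $\langle g_{h,j},v\rangle\ge1$ for every $v$ such that $c_{h,j,v}$ occurs. Thus $\|g_{h,j}\|\le2$.

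**Lemma 10 (The learned classifier)** *On a regular sample for $(t,\boldsymbol v)$, the hypothesis of $\mathcal A_{\rm MM}$ takes the value $\langle w,x\rangle/(5H\|w\|)$ at the point $x$, where*
$$w=e-\frac1{2\sqrt H}\sum_{h\in T}e_h+\theta\sigma\sum_{h\in T}\sum_{j=1}^k\iota_{h,j}\,g_{h,j}.\tag{3}$$
*Its zero-one prediction error under $P_{t,\boldsymbol v}$ is zero. For every complete block $j$ and every $(s,u)\in U$,*
$$\langle w,b_{t,j,s,u}\rangle=s+\xi\langle v_j,u\rangle.\tag{4}$$

The proof is in Appendix A.2.

### 5.3 The Zero-One Loss

For an integer $q\ge16$, take $p=2$. Let $\phi$ range over $\{0,\frac1q,\dots,\frac{q-1}q\}$, and set
$$V=\{(\cos\phi,\sin\phi)\},\qquad U=\{(0,(-\sin\phi,\cos\phi))\}.$$
The vector $g=(2,0)$ meets the condition on $V$. The inner product of the element of $V$ at angle $\phi$ with the vector of $U$ at angle $\phi'$ is $\sin(\phi-\phi')$. Hence for any two distinct elements of $V$, some vector of $U$ has positive inner product with exactly one of them.

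A Hamming ball of radius $k/4$ in $V^k$ has at most $2^kq^{k/4}\le q^{k/2}$ elements. Greedy selection therefore gives a code $\mathcal C$ with at least $q^{k/2}$ words, any two of which differ in more than $k/4$ blocks. Put $c_1=\eta/(768H\kappa^H)$.

**Proposition 11 (Many lucky classifiers)** *Let $m$ be sufficiently large in terms of $\varepsilon$, let $\delta\le\delta_0$, and suppose $kq^2\le c_1M$. Let $L$ be $\omega$-small for the zero-one loss at a scale $\tau\le M/(128qm)$. Then for some state, with probability at least $1-\varepsilon$, the prediction error is zero and*
$$d(\boldsymbol z)\ge\frac k2\log_2q+\log_2\delta_0.\tag{5}$$

The assumption on $kq^2$ implies $M\ge64q$, so the scale $1/(2m)$ is always admissible.

**Proof** Let $G$ be the set of samples that violate (5). Case (a) of Theorem 8, together with Lemma 10, gives the claim. Suppose instead that case (b) holds for a state $(t,\boldsymbol v)$ and a double sample $\boldsymbol z$. Using $\exp(-x)\le1/x$,
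$$\frac\Delta k\le\frac{16Hq}{\eta\Lambda}=\frac{32H\kappa^Hkq^2}{\eta M}\le\frac1{24}.$$

Consider lucky halves that are regular for distinct successors $(t+1,\boldsymbol v')$ and $(t+1,\boldsymbol v'')$. At least $k/4-3\Delta\ge k/8$ blocks $j$ have $v_j'\ne v_j''$ and are complete in both these halves and in the first half.

By (4), each such block contains a probe of stage $t+1$ that exactly one of the two hypotheses misclassifies. This probe occurs at least $M/(4kq)$ times in the first half. The hypotheses are therefore at distance at least
$$\frac1{2m}\cdot\frac k8\cdot\frac M{4kq}=\frac M{64qm}\ge2\tau .$$
It follows that $\mathcal N_L(\tau,\boldsymbol z)\ge\delta_0q^{k/2}$. By the inequality in (b), the first half satisfies (5), which contradicts $\boldsymbol z_{[1:m]}\in G$. ∎

**Proof of Theorem 2** Take $\sigma=1$, and let $K$ be the largest multiple of $H$ with $\kappa^K\le m$. Then $K\le2\log_2m$ and $M\ge c_2m$, where $c_2=\eta\kappa^{-H-2}$. Choose
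$$q=\big\lceil16\sqrt{m/N}\big\rceil,\qquad k=\lfloor c_1c_2N/289\rfloor .$$
Since $q\le17\sqrt{m/N}$, we have $kq^2\le c_1M$. For large $C$, the dimension $1+K+2Hk$ is at most $N$. The right side of (5) is at least $\frac k4\log_2(256m/N)+\log_2\delta_0$. This is at least $cN\log_2(2m/N)$ for small $c$ and large $C$. ∎

**Proof of Theorem 3** Let $K$ be the largest multiple of $H$ with $K+H+1\le i$ and $\kappa^K\le m$. For large $C$ we have $K\ge2H$, and maximality gives $M\ge\eta\kappa^{-2H-2}m_*$. Take $q=16$ and $k=\lfloor c_1M/256\rfloor$. For small $c$ and large $C$, Proposition 11 covers all the stated scales and gives
$$d(\boldsymbol z)\ge2k+\log_2\delta_0\ge cm_* .$$

It remains to count the balls. Every selector is within $2\xi+6\xi\sqrt H+\sigma\le2\sigma$ of the anchor. Since $s=0$ throughout, the probes of each stage are within $\sigma$ of a common point. After division by $5H$, the support is covered by balls of radius $\sigma$: one for the anchor and all selectors, $K-1$ for the probes, and $H+1$ for the triggers. ∎

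## 6. Conclusions

For the maximum margin algorithm, a luckiness function cannot turn a constant margin into a non-trivial dimension-free bound on the zero-one covering numbers. It can exploit up to about $\log_2m$ tight clusters, and through a surrogate loss it can reach the rate $(\log m)^{1/6}m^{-1/3}$. In the worst case it can do no better in either respect.

The lower bounds concern one luckiness function, as in the original framework. They do not cover the minimum of several luckiness bounds combined by a union bound. In fact each state of our family is easy on its own. Let $L$ be the indicator of its regular samples. When $L=1$ on the first half, the lucky hypotheses make no mistakes on that state's support. If a double sample from any distribution has $n$ points outside this support, they all fall in the ghost half with conditional probability at most $2^{-n}$. Thus $\omega=1/\delta$ suffices when $L=1$. We do not know whether a small collection of luckiness functions can handle all distributions of a given margin.

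## Appendix A. Proofs

### A.1 Proof of the Transfer Lemma 6

Let $X$ have independent coordinates in a finite probability space. Obtain $Y$ by keeping each coordinate independently with probability $\rho\in(0,1)$ and resampling it otherwise. Write $T_\rho g(X)=\mathbf E[g(Y)\mid X]$. Corollary 1.11 of Mossel et al. (2013) states that $\|T_\rho g\|_{r'}\ge\|g\|_r$ for positive $g$, whenever $r'<r<1$ and $\rho\le(1-r)/(1-r')$.

Take $r=1-\sqrt\rho$ and $r'=r/(r-1)$. For $f,g$ with values in $[0,1]$, the reverse Hölder inequality and continuity give
$$\mathbf E[f(X)g(Y)]\ge\|f\|_r\|g\|_r\ge(\mathbf Ef\cdot\mathbf Eg)^{1/(1-\sqrt\rho)}.\tag{6}$$

Replace $P'$ by a probability measure lying between $\min\{P',\kappa P\}$ and $\kappa P$. This does not decrease the probability of $E'$, so we may assume $P'\le\kappa P$ everywhere.

Put $\rho=\kappa/2$. Since $1+\rho>\kappa$, we can choose $\alpha$ with $1/(1+\rho)<\alpha<1/\kappa$. Let $n=\lfloor\alpha m\rfloor$.

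Extend the training and ghost samples to two independent infinite iid sequences from $P$. Accept each entry $z$ independently with probability $P'(z)/(\kappa P(z))$. The overall acceptance probability is $1/\kappa$, and the accepted entries of each sequence are iid from $P'$.

Let $X$ consist of the first $n$ accepted entries of the first sequence. Form $Y\in\mathcal Z^m$ as follows. For each $j\le n$ independently, set $Y_j=X_j$ with probability $\rho$. Fill all the other positions with successive accepted entries of the second sequence. Then $Y\sim P'^m$, and given $X$ it is independent of the training sample. Define
$$f(X)=\mathbf P(\mathbf Z_{[1:m]}\in E\mid X),\qquad g(Y_{[1:n]})=\mathbf P(Y\in E'\mid Y_{[1:n]}).$$
Applying (6) to $X$ and $Y_{[1:n]}$ yields
$$\mathbf P(\mathbf Z_{[1:m]}\in E,\ Y\in E')\ge\beta^{2/(1-\sqrt\rho)}.$$

The sequence $Y$ is a half of the double sample provided that two conditions hold. At least $\alpha m$ of the first $m$ entries of each sequence must be accepted, and at most $\alpha m$ positions of $Y$ must be filled from the second sequence. The expected numbers are $m/\kappa$ and at most $(1-\rho\alpha)m+1$, respectively. Since $1/\kappa>\alpha>1-\rho\alpha$, Hoeffding's inequality shows that the conditions fail with probability tending to zero at a rate depending only on $\kappa$. ∎

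### A.2 Proof of Lemma 10

We show that (3) is the shortest vector with $\langle w,x\rangle\ge1$ for all sample points $x$. It suffices to show that $w$ is feasible and is a non-negative combination of sample points at which equality holds. The elements of $T$ are distinct modulo $H$, so the terms of the double sum in (3) lie in different copies of $\mathbb R^p$.

*Feasibility.* The anchor has value 1. The trigger $r_h$ has value 1 if $h\in T$, and value $\frac12$ otherwise. For $h\in T$,
$$\langle w,c_{h,j,v}\rangle=1+\xi\big(\langle g_{h,j},v\rangle-1\big).$$
This is at least 1 if the selector occurs, and is always at least $1-3\xi>0$. A selector of a stage $h\notin T$ has value at least $1+2\xi-2\xi=1$.

A probe of stage $h$ has value at least
$$2+(2-s)\big(|T\cap\{h-1,\dots,h-H+1\}|-\mathbb I_{h\in T}\big)-2\xi .$$
If $h\in T\setminus\{t\}$, the intersection contains $t$. So every probe of a stage $h\ne t$ has value at least $2-2\xi\ge1$.

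The probes of stage $t$ are outside the support. Hence $w$ is feasible and is positive on the whole support.

*Optimality.* By the optimality conditions for $g_{h,j}$, we can write $g_{h,j}=\sum_v\alpha_{h,j,v}v$. The coefficients are non-negative and are supported on selectors that occur and have $\langle g_{h,j},v\rangle=1$. They therefore sum to $\|g_{h,j}\|^2\le4$.

For $h\in T$, give $c_{h,j,v}$ the weight $\theta\alpha_{h,j,v}$. The total weight $A_h$ in stage $h$ is at most $4k\theta=1/(4H)$. Give $r_h$ the weight $1/(2H)+6\xi A_h$, and give the anchor the weight
$$1-\sum_{h\in T}\Big(\frac1{4H}+(1+5\xi)A_h\Big)\ge\frac34-\frac{1+5\xi}4>0 .$$
Comparing coordinates shows that the weighted sum is $w$. Every point with positive weight occurs in the sample and has value 1.

*The omitted probes.* Since $K\ge2H$, the set $T$ is disjoint from $\{t-1,\dots,t-H+1\}$. Hence
$$\langle w,b_{t,j,s,u}\rangle=s+\xi\langle g_{t,j},u\rangle .$$
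In a complete block, exactly one selector of stage $t$ occurs, namely $c_{t,j,v_j}$. So $g_{t,j}=v_j$, which proves (4). ∎

### A.3 Proof of Theorem 4

Associate the signed point $yx$ with each example $(x,y)$. Call a set of sample positions *separated* if its signed points are pairwise at distance at least $\gamma/2$. Put $\lambda=1/(2i)$, and for a set $Y$ of positions define
$$I(Y)=\sum_{F\subseteq Y\text{ separated}}\lambda^{|F|}\ \ge1 .$$

Call a training sample *clustered* if it satisfies the two conditions of the theorem. On a clustered sample, let $L$ be the value of $I$ on all its positions. Otherwise let $L=0$, in which case the trivial choice $\omega=2^{2m}$ is valid.

In a clustered sample, inputs with opposite labels are at distance at least $2\gamma$. Each of the $i$ balls thus contains only one label, and the signed points are also covered by $i$ balls of radius $\gamma/10$.

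**Step 1: the double sample is almost clustered.** Put $u=2i+2\log_2(2/\delta)$. Let $\Upsilon$ be the event that the $2m$ positions can be partitioned into $i$ possibly empty *cells*, each with signed points of diameter less than $\gamma/2$, and a remainder of at most $u$ positions. This event is invariant under permutations.

We use a greedy net, as in the nearest neighbour analysis of Hanneke and Kontorovich (2021). Scan the signed training points, and declare a point a centre if it is farther than $\gamma/5$ from all earlier centres. Let $n_t$ be the number of centres after $t$ steps. Let $p_t$ be the probability that a fresh point is farther than $\gamma/5$ from all of them. Then
$$2^{-n_t}\prod_{j<t}(1-p_j/2)^{-1}$$
is a martingale with mean 1.

Let $D$ count the ghost points farther than $\gamma/5$ from all final centres. Since $p_t$ is non-increasing,
$$\mathbf E\big[(3/2)^D\mid\mathbf Z_{[1:m]}\big]=(1+p_m/2)^m\le\prod_{j<m}(1-p_j/2)^{-1}.$$
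Thus $\mathbf E[2^{-n_m}(3/2)^D]\le1$.

A clustered sample has $n_m\le i$, and if also $D\le u$ then $\Upsilon$ holds. So the probability that the first half is clustered and $\Upsilon$ fails is at most $2^i(2/3)^u<\delta/2$.

**Step 2: the first half retains enough luckiness.** Fix a double sample in $\Upsilon$ and a partition as above. For $x\in Y$, let $I_x(Y)=I(Y)-I(Y\setminus\{x\})$ be the weight of the separated sets that contain $x$. Always $I_x(Y)\le\lambda I(Y\setminus\{x\})$.

A separated set meets a cell $J$ at most once. Therefore
$$I(Y)=I(Y\setminus J)+\sum_{x\in J\cap Y}I_x(Y),$$
and $I_x(Y)\le I(Y\setminus J)$ for each $x\in J\cap Y$. For each such $x$ it follows that
$$I(Y\setminus\{x\})\ge\sum_{x'\in J\cap Y}I_{x'}(Y).$$
So the ratios $I_x(Y)/I(Y\setminus\{x\})$ sum to at most 1 over each cell, and to at most $\lambda u$ over the remainder. Hence
$$\frac1{|Y|}\sum_{x\in Y}\frac{I(Y)}{I(Y\setminus\{x\})}\le1+\frac{i+\lambda u}{|Y|}.$$

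Start from the set $Y_0$ of all positions, and delete uniformly random positions until a set $Y_1$ of size $m$ remains. Since $\lambda u\le\log_2(4/\delta)$,
$$\mathbf E\,\frac{I(Y_0)}{I(Y_1)}\le\prod_{n=m+1}^{2m}\Big(1+\frac{i+\lambda u}n\Big)\le2^{i+\lambda u}\le\frac{2^{i+2}}\delta .$$
By exchangeability, we may take $Y_1$ to be the first half. By Markov's inequality, the probability that $\Upsilon$ holds and this ratio exceeds $2^{i+3}/\delta^2$ is at most $\delta/2$.

**Step 3: counting error patterns.** Suppose the first half is clustered and neither exceptional event occurs. A lucky half, with position set $Y$, is then clustered and has $I(Y)\ge I(Y_1)$. Let $W$ be the union of the cells in which its hypothesis makes a mistake.

The learned unit vector has inner product at least $\gamma$ with every signed point of $Y$, and less than $\gamma/2$ with every signed point of $W$. Any one position of $W$ can therefore be added to any separated subset of $Y$. Thus $I(Y_0)\ge(1+\lambda|W|)I(Y)$, and so
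$$|W|\le16\,i\,2^i/\delta^2 .$$

An error pattern is determined by the set of cells forming $W$, a subset of $W$, and a subset of the remainder. The base-two logarithm of the number of patterns is at most
$$i+u+16\,i\,2^i/\delta^2\le20\,i\,2^i/\delta^2 .$$
The two exceptional events have total probability less than $\delta$, so $L$ is $\omega$-small as claimed. ∎

### A.4 Proof of the Lower Bound in Theorem 5

Implied constants in this proof depend only on $\varepsilon$. Use the construction of Section 5, with $\sigma=1$ and with $K$ as in the proof of Theorem 2. Thus $M\ge c_2m$. Put
$$n=\lfloor\tfrac14\log_2m\rfloor,\qquad k=\lceil m^{1/3}n^{-2/3}\rceil,\qquad Q=\Big\lceil\frac{\sqrt{2n}}{2\theta}\Big\rceil .$$
Both $1/Q$ and $\sqrt{kn/m}$ are of order $\psi_m$.

Take $p=n+1$, with orthonormal basis $f_0,\dots,f_n$, and set
$$V=\Big\{\frac{f_0}{\sqrt2}+\frac1{\sqrt{2n}}\sum_{\mu=1}^n\beta_\mu f_\mu:\ \beta\in\{-1,+1\}^n\Big\},$$
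$$U=\Big\{\Big(\frac{2i-1}{2Q},\ \frac{\sqrt{2n}}{2Q\theta}f_\mu\Big):\ 1\le i\le Q,\ 1\le\mu\le n\Big\}.$$
The vector $g=\sqrt2f_0$ meets the condition on $V$.

Identify $V^k$ with $\{-1,+1\}^{kn}$. Hoeffding's inequality and greedy selection give a code $\mathcal C$ with at least $\exp(kn/8)$ words, any two of which differ in at least $kn/4$ signs.

We have $kq=O(m^{2/3}\log m)$. For large $m$ this gives $\Lambda\ge m^{1/4}$ and $\Delta<1$, so every block of a regular sample is complete. This has two consequences.

- By (4), the omitted probe with indices $(j,i,\mu)$ has value $i/Q$ or $(i-1)/Q$, according as sign $(j,\mu)$ of the word is $+1$ or $-1$.
- In (3), each $g_{t,j}$ is a unit vector, and each $g_{h,j}$ with $h\ne t$ is the shortest feasible vector for the whole of $V$. So $\|w\|$ depends only on $|T|$ and takes at most $H$ values.

Let $G=\{\boldsymbol z:B(\boldsymbol z)<c\psi_m\}$. As before, it suffices to exclude case (b) of Theorem 8. Suppose it holds for a state $(t,\boldsymbol v)$. Then $G$ is non-empty, so $\tau<c\psi_m$.

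At least $\delta_0|\mathcal C|/H$ successors have regular lucky halves in $G$ with a common value of $\|w\|$. For this value define
$$\varphi(x)=l\big(x/(5H\|w\|),+1\big).$$
We have $\varphi(0)=1$. The anchor makes up at least half of each of these samples, so $\varphi(1)\le2c\psi_m\le\frac12$. Therefore
$$\sum_{i=1}^Q\Big|\varphi\Big(\frac iQ\Big)-\varphi\Big(\frac{i-1}Q\Big)\Big|\ge\frac12 .$$

Every probe of stage $t+1$ occurs at least $M/(4kQn)$ times in the first half. Any two of the selected hypotheses are thus at distance at least
$$\frac1{2m}\cdot\frac{kn}4\cdot\frac12\cdot\frac M{4kQn}\ge\frac{c_2}{64Q}.$$
For small $c$ this is at least $2\tau$. For large $m$ we conclude that
$$d(\boldsymbol z_{[1:m]})\ge\log_2(\delta_0|\mathcal C|/H)\ge kn/8 .$$
Then $B(\boldsymbol z_{[1:m]})\ge\sqrt{kn/(8m)}\ge c\psi_m$ for small $c$, which contradicts $\boldsymbol z_{[1:m]}\in G$. ∎

### A.5 Proof of the Upper Bound in Theorem 5

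We compose two covers, a standard method for entropy numbers (Carl, 1985; Williamson et al., 2000). We use Sudakov's inequality (Ledoux and Talagrand, 1991). For a bounded set $A\subseteq\mathbb R^n$ and a standard Gaussian vector $g$, it bounds the logarithm of the Euclidean covering number of $A$ at scale $\zeta$ by
$$O\Big(\zeta^{-2}\big(\mathbf E\sup_{x\in A}\langle g,x\rangle\big)^2\Big).$$

Take
$$l(a,y)=\min\{1,\max\{0,1-ya/\gamma\}\},\qquad L(\boldsymbol z)=\mathbb I_{\gamma(\boldsymbol z)\ge\gamma}.$$
When $L=0$, use the trivial choice $\omega=(2m)!$.

Suppose $L=1$ on the first half. The training error is then zero. By the optimality conditions, the weight vector of each lucky half lies in $\gamma^{-1}A$, where $A$ is the convex hull of $0$ and the $2m$ points $y_jx_j$.

By Maurey's sampling argument, every point of $A$ is within $n^{-1/2}$ of an average of $n$ of these $2m+1$ points. So $(2m+1)^n$ balls of radius $n^{-1/2}$ cover $A$.

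Map each ball into $\mathbb R^{2m}$ by $w\mapsto(\langle w,x_j\rangle/\sqrt{2m})_j$. Since $\mathbf E\|\sum_jg_jx_j\|\le\sqrt{2m}$, Sudakov's inequality covers each image at scale $\zeta=\gamma^2\tau/2$ with $\exp(O(1/(n\zeta^2)))$ balls.

The loss is $1/\gamma$-Lipschitz. By the Cauchy–Schwarz inequality we obtain a cover of the lucky hypotheses at scale $\tau$. Choosing $n=\lceil1/(\zeta\sqrt{\log_2m})\rceil$ gives, for every such double sample,
$$\log_2\mathcal N_L(\tau,\boldsymbol z)=O\Big(\frac{\sqrt{\log_2m}}{\gamma^2\tau}+\log_2m\Big).$$
Use this bound as the complexity when $L=1$, and take $\tau=\gamma^{-2/3}\psi_m$. Then $B(\boldsymbol z)=O(\gamma^{-2/3}\psi_m)$. ∎
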